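# DUALITY WITHOUT CONSTRAINT QUALIFICATION FOR LINEARLY PERTURBED CONVEX MULTIOBJECTIVE PROGRAMS

Claude

*Autonomous unpublished manuscript*

## Abstract

For a feasible convex program with $n$ variables and $q$ objectives, we give duals of Wolfe and Mond–Weir type which use one multiplier per function and no cones of constancy for the objectives. After almost every linear perturbation of the objectives they are exact: weak duality holds, and strong duality holds at every efficient point, with no constraint qualification. If the same linear function must be added to all objectives, this remains true for all such programs precisely when $n\le3$ or $q\le4$. Otherwise there is a program for which no such perturbation has any exact dual with a $\sigma$-compact feasible set and a continuous objective. The strong duality theorems of Egudo, Weir and Mond are shown to fail as stated, and a dual with matrix multipliers is given which is exact for all the programs they consider.

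## 1. Introduction

Ben-Israel, Ben-Tal and Zlobec [2] characterised the solutions of a scalar convex program by means of cones of directions of constancy, so that no constraint qualification is required. Mond and Zlobec [16] derived from this an extension of Wolfe's dual [24]. Weir and Mond [22] carried it over to the properly efficient points of convex multiobjective programs.

Egudo, Weir and Mond [6] sought to reach all efficient points, for convex and for pseudoconvex functions. They kept every objective weight positive and brought in the cones of constancy of certain objectives. Nonsmooth generalised convex problems were later studied by Nobakhtian [18]. However, Theorems 3.4, 3.5, 4.1, 4.2 and 4.4 of [6] are false as stated, as the remarks in Sections 3 and 4 show.

Other ways of avoiding a constraint qualification replace a single multiplier vector by something larger. Borwein and Wolkowicz [3] use a chain of faces, and Jeyakumar, Lee and Dinh [10] use infinite sequences. Martínez-Legaz [13, 14] uses matrices and the lexicographic order, and Che, Kim, Kojima and Ryan [4] describe efficiency by successive weight vectors. For semidefinite and second-order cone programs, Ramana [20] and Hu [9] encode a chain of faces in one program of the original kind.

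This paper asks when ordinary multipliers suffice for all efficient points. We delete the objective cones of [6] and allow zero weights, obtaining duals (D1) and (D2). Put $\kappa=\min(n,q-1)$, and call a dual *finite* if its feasible set is a $\sigma$-compact subset of a Euclidean space and its objective is continuous. For feasible convex programs, with arbitrary and possibly degenerate convex constraints, we prove the following.

1. The finite duals (D1) and (D2) are exact for almost every choice of linear functions added separately to the objectives.
2. If $\kappa\le3$, they are exact for almost every choice of one linear function added to all the objectives.
3. If $\kappa\ge4$, some unconstrained program has no finite exact dual, whichever single linear function is added to its objectives.
4. Without perturbation, every program of the given size has a finite exact dual if and only if $\kappa\le1$.

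Thus no change in the form of a finite dual can remove the exceptional sets or improve the bound $\kappa\le3$. For completeness we also give a dual (D3), in general not finite, which is exact without perturbation for a class containing all convex and all differentiable pseudoconvex programs. It is a direct application of lexicographic separation, in the spirit of [13, 14].

The tools come from convex geometry. The first result rests on the theorem of Ewald, Larman and Rogers [7], and its geometric core is Zalgaller's theorem on shadow boundaries [25]. The geometric step in the second concerns boundary segments parallel to a fixed subspace. These were studied by Larman and Rogers [11] and by Pavlica and Zajíček [19], from whom we take the idea of passing to critical values of a difference of convex functions. The third result starts from a function of the type introduced by Whitney [23]. For earlier work on the Borel type of sets attached to convex bodies, see [5].

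## 2. Notation and preliminaries

We study the problem

$$\text{minimise } f(x)=(f^1(x),\dots,f^q(x))\quad\text{subject to } g^j(x)\le0,\ j\in P=\{1,\dots,p\},\tag{MP}$$

where all functions are real-valued and continuous on $\mathbb R^n$. The program is *convex* if all of them are convex; differentiability is not assumed. Write $Q=\{1,\dots,q\}$, $e=(1,\dots,1)$ and $\Delta=\{\lambda\in\mathbb R^q:\lambda\ge0,\ e^T\lambda=1\}$. For $J\subset P$ let
$$F_J=\{x:g^j(x)\le0,\ j\in J\}.$$
The feasible set $F=F_P$ is always assumed nonempty.

A vector $v$ *dominates* $v'$ if $v\le v'$ componentwise and $v\ne v'$. The efficient set $E$ consists of those $x^*\in F$ for which no $f(x)$, $x\in F$, dominates $f(x^*)$.

A program "maximise $\Phi(\zeta)$ subject to $\zeta\in H$", with values in $\mathbb R^q$, is an *exact dual* of (MP) if it has two properties:

- (weak duality) no $f(x)$ with $x\in F$ dominates a point of $\Phi(H)$;
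- (strong duality) $f(E)\subset\Phi(H)$.

It is *finite* if $H$ is a countable union of compact subsets of a Euclidean space and $\Phi$ is continuous. This allows any finite system of equations and weak or strict inequalities between continuous functions. It also allows membership of closed sets, such as graphs of subdifferentials, epigraphs of conjugates and closed cones.

A *tilt* of (MP) replaces each $f^i(x)$ by $f^i(x)+a_i^Tx$ and leaves the constraints unchanged. It is a *common tilt* if all the $a_i$ equal one vector $a$. "Almost every" refers to Lebesgue measure on $\mathbb R^{qn}$ for tilts and on $\mathbb R^n$ for common tilts.

As in [2], let $P^=$ index the constraints which vanish throughout $F$, and put
$$D^=_{P^=}(u)=\{d:\ g^j(u+td)=g^j(u)\text{ for all } j\in P^=\text{ and all small } t>0\}.$$
With $U^*=\{w:w^Td\ge0\text{ for all }d\in U\}$, our stationarity condition is

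$$\Big(\sum_{i\in Q}\lambda_i\partial f^i(u)+\sum_{j\in P}y_j\partial g^j(u)\Big)\cap[D^=_{P^=}(u)]^*\ne\emptyset,\qquad g^j(u)=0,\ j\in P^=.\tag{2.1}$$

The first lemma is implicit in [2, 16].

**LEMMA 2.1.** *Let (MP) be convex, $\lambda\in\Delta$ and $y\ge0$. Then (2.1) holds if and only if $u$ belongs to $F_{P^=}$ and minimises $L=\lambda^Tf+y^Tg$ on that set.*

PROOF. Averaging feasible points gives $\hat x\in F$ with $g^j(\hat x)<0$ for all $j\notin P^=$. Suppose $x\in F_{P^=}$ had $g^k(x)<0$ for some $k\in P^=$. Then points of $(\hat x,x]$ near $\hat x$ would be feasible with $g^k<0$, which is impossible.

Hence $F_{P^=}$ is the common zero set of the $g^k$, $k\in P^=$. At each of its points $u$, the cone $D^=_{P^=}(u)$ is therefore generated by $F_{P^=}-u$. The assertion follows from the subdifferential sum rule and the condition for a minimum on a convex set [21, Theorems 23.8 and 27.4]. ∎

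Let $C$ be closed and convex, and let $\emptyset\ne I\subset Q$. A *tie* of the functions $f^i$, $i\in I$, on $C$ is a pair of distinct points $x,x'\in C$ such that

- $f^i(x)=f^i(x')$ for all $i\in I$, and
- both points minimise $\sum_{i\in I}\lambda_if^i$ on $C$, for some positive weights $\lambda_i$ with sum one.

We call (MP) *untied* if no family of at most $\kappa$ objectives has a tie on any of the sets $F_J$.

**LEMMA 2.2.** *Let the objectives be convex, and let $u$ minimise $\lambda^Tf$ on a closed convex set $C$, where $\lambda\in\Delta$. If $x\in C$ and $f(x)$ dominates $f(u)$, then $u,x$ is a tie on $C$ of at most $\kappa$ objectives.*

PROOF. There are $v_i\in\partial f^i(u)$ such that $w=\sum\lambda_iv_i$ satisfies $w^T(x'-u)\ge0$ for all $x'\in C$. With $d=x-u\ne0$,
$$0\le w^Td=\sum\lambda_iv_i^Td\le\sum\lambda_i\big(f^i(x)-f^i(u)\big)\le0.$$
Thus $v_i^Td=0$ and $f^i(x)=f^i(u)$ for all $i$ in $I_0=\{i:\lambda_i>0\}$. In particular $|I_0|\le q-1$.

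These $v_i$ lie in a subspace of dimension $n-1$. By Carathéodory's theorem, $w=\sum_{i\in I}\mu_iv_i$ for some $I\subset I_0$ with $|I|\le n$ and positive weights $\mu_i$ of sum one. So $u$ minimises $\sum_{i\in I}\mu_if^i$ on $C$, and $x$ gives the same value. ∎

We quote two results. The first is from [7], and the second is a special case of the theorem of Bates [1].

**THEOREM 2.3.** *Let $K\subset\mathbb R^N$, $N\ge2$, be compact and convex with nonempty interior. The unit vectors parallel to a segment in the boundary of $K$ form a null subset of the unit sphere.*

**THEOREM 2.4.** *If $\varphi:\mathbb R^2\to\mathbb R$ has a Lipschitz gradient, then $\{\varphi(w):\nabla\varphi(w)=0\}$ has measure zero.*

**LEMMA 2.5.** *Let $C$ be closed and convex, and let $f^i$, $i\in I$, be convex.*

(a) *For almost every $(a_i)_{i\in I}$, the functions $f^i(x)+a_i^Tx$ have no tie on $C$.*

(b) *If $|I|\le3$, then for almost every $a$ the functions $f^i(x)+a^Tx$ have no tie on $C$.*

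PROOF. Along the segment joining a tie, each function is at most its value at the ends, while the weighted sum cannot fall below that at the ends. So each function is constant there, and any two distinct points of the segment form a tie.

It therefore suffices to fix a coordinate, say the first, rationals $\alpha<\beta$ and an integer $R$. We must show that the set $T$ of tilts having a tie with
$$x_1=\alpha,\qquad x_1'=\beta,\qquad |x|,|x'|\le R$$
is null. This set is a projection of a set defined by closed conditions and the inequalities $\lambda_i>0$. Hence it is $\sigma$-compact, and so measurable.

Write $x=(x_1,\bar x)$ and $a_i=(b_i,\bar a_i)$. By Fubini's theorem we may fix the $\bar a_i$ and vary only the $b_i$. Put $\phi^i(x)=f^i(x)+\bar a_i^T\bar x$. A tie of the above kind satisfies
$$\phi^i(x')-\phi^i(x)=-(\beta-\alpha)b_i,\qquad i\in I.\tag{2.2}$$

(a) Let $K_0$ be the convex hull of the compact set $\{(x_1,\phi(x)):x\in C,\ |x|\le R\}$, and let $K$ be the sum of $K_0$ and the closed unit ball. Neither set depends on $b=(b_i)$.

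Given a tie, the nonzero linear function $(\xi,t)\mapsto\sum\lambda_i(t_i+b_i\xi)$ is minimised on $K_0$ at both $(\alpha,\phi(x))$ and $(\beta,\phi(x'))$. It is therefore minimised on $K$ along a translate of the segment joining these points. That translate lies in the boundary of $K$, and by (2.2) it is parallel to $(1,-b)$. The map $b\mapsto(1,-b)/|(1,-b)|$ is a diffeomorphism onto an open hemisphere, so Theorem 2.3 confines $b$ to a null set.

(b) By repeating functions we may take $I=\{1,2,3\}$. Now all the $b_i$ equal one number $b$. Put $\delta=(\phi^3-\phi^1,\phi^3-\phi^2)$, and for $\gamma\in\{\alpha,\beta\}$ and $\mu\in\mathbb R^2$ define
$$\psi_\gamma(\mu)=\max\{\mu^T\delta(x)-\phi^3(x):\ x\in C,\ x_1=\gamma,\ |x|\le R\}.$$
If either of these two compact sets is empty, so is $T$. Otherwise $\psi_\alpha$ and $\psi_\beta$ are finite convex functions which do not depend on $b$.

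Given a tie, take $\mu=(\lambda_1,\lambda_2)$. Then $\mu^T\delta-\phi^3=-\sum\lambda_i\phi^i$, so the two maxima are attained at $x$ and $x'$. By (2.2), $\delta(x)$ and $\delta(x')$ are the same vector $v$, and
$$v\in\partial\psi_\alpha(\mu)\cap\partial\psi_\beta(\mu),\qquad \psi_\beta(\mu)-\psi_\alpha(\mu)=(\beta-\alpha)b.$$

The Moreau envelopes
$$\Psi_\gamma(w)=\min_\nu\big\{\psi_\gamma(\nu)+\tfrac12|w-\nu|^2\big\}$$
have Lipschitz gradients, with $\nabla\Psi_\gamma(w)=w-\nu$ at the minimiser $\nu$ [17]. At $w=\mu+v$ the minimiser is $\mu$ for both values of $\gamma$. Hence
$$\Psi_\gamma(w)=\psi_\gamma(\mu)+\tfrac12|v|^2,\qquad\nabla\Psi_\gamma(w)=v.$$
So $b$ is a critical value of the fixed function $(\Psi_\beta-\Psi_\alpha)/(\beta-\alpha)$, and Theorem 2.4 applies. ∎

Write $z\prec0$ if $z\ne0$ and its first nonzero entry is negative, and $z\preceq0$ if $z\prec0$ or $z=0$. The last lemma is a standard form of lexicographic separation (compare [8, 13]). It is needed only for Theorems 3.4 and 4.4.

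**LEMMA 2.6.** *Let $K\subset\mathbb R^N$ be a convex cone containing $0$. There is an $N\times N$ matrix $\Lambda$ such that $\Lambda z\preceq0$ for all $z\in K$, with equality only if $-z\in K$.*

PROOF. Start with $K_0=K$. If $K_t$ is not a subspace, then $0$ is not in its relative interior. So there is a linear form which is nonpositive and not identically zero on $K_t$. Take it as row $t+1$, and let $K_{t+1}$ be its zero set in $K_t$. The dimension falls at each step, so a subspace is reached after at most $N$ steps. Fill the remaining rows with zeros. ∎

## 3. Necessary and sufficient optimality conditions

We begin with the scalar result of Ben-Israel, Ben-Tal and Zlobec [2], stated for the objective $\lambda^Tf$.

**THEOREM 3.1.** *Let (MP) be convex and $\lambda\in\Delta$. A point $u\in F$ minimises $\lambda^Tf$ on $F$ if and only if (2.1) holds for some $y\ge0$ with $y_jg^j(u)=0$, $j\in P$.*

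This condition characterises efficiency whenever the program is untied.

**THEOREM 3.2.** *Let (MP) be convex and untied. A point $u\in F$ is efficient if and only if (2.1) holds for some $\lambda\in\Delta$ and $y\ge0$ with $y_jg^j(u)=0$, $j\in P$.*

PROOF. (Necessity) Separating the convex set $f(F)+\mathbb R^q_+$ from $f(u)-\operatorname{int}\mathbb R^q_+$ gives $\lambda\in\Delta$ such that $u$ minimises $\lambda^Tf$ on $F$. Now apply Theorem 3.1.

(Sufficiency) By Theorem 3.1, $u$ minimises $\lambda^Tf$ on $F$. If $u$ were not efficient, Lemma 2.2 would give a tie on $F$ of at most $\kappa$ objectives. ∎

**THEOREM 3.3.** *Let (MP) be convex. Almost every tilt of (MP) is untied. If $n\le3$ or $q\le4$, almost every common tilt is untied.*

PROOF. Apply Lemma 2.5 to each of the finitely many sets $F_J$ and each nonempty $I\subset Q$ with $|I|\le\kappa$. The condition in the second assertion says that $\kappa\le3$. ∎

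We next allow ties, and also weaken convexity. Call (MP) *generalised convex* if all its functions are quasiconvex and each objective $h$ satisfies, for every real $c$,
$$h(x)<c,\quad h(x')\le c,\quad 0<\tau\le1\quad\Longrightarrow\quad h(\tau x+(1-\tau)x')<c.\tag{3.1}$$
Convex functions and differentiable pseudoconvex functions have these properties [12, Chapter 9].

Let $N(h,u)$ be the set of $n(p+q)\times n$ matrices $A$ such that $A(x-u)\preceq0$ whenever $h(x)\le h(u)$. Consider the conditions

$$\begin{aligned}&\sum_{i\in Q}A_i+\sum_{j\in P}B_j=0,\qquad A_i\in N(f^i,u),\quad B_j\in N(g^j,u),\\&A_i\ne0\text{ unless }u\text{ minimises }f^i\text{ on }\mathbb R^n,\qquad B_j=0\text{ if }g^j(u)<0.\end{aligned}\tag{3.2}$$

**THEOREM 3.4.** *Let (MP) be generalised convex. A point $u\in F$ is efficient if and only if (3.2) has a solution.*

PROOF. (Necessity) Let $h^k$, $k\in I$, list the objectives and the constraints binding at $u$. Let $K_k$ be the convex cone generated by $\{x-u:h^k(x)\le h^k(u)\}$. Apply Lemma 2.6 to
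$$K=\{(d_k-d)_{k\in I}:\ d_k\in K_k,\ d\in\mathbb R^n\}.$$
Divide $\Lambda$ into blocks $M_k$ with $n$ columns, adding zero rows if necessary.

Taking all $d_k=0$, and both signs of $d$, gives $\sum M_k=0$. Taking $d=0$ and only one $d_k$ nonzero gives $M_k\in N(h^k,u)$. Assign the zero matrix to the nonbinding constraints.

It remains to exclude an objective $h^r$ with $M_r=0$ and $h^r(x)<h^r(u)$ for some $x$. In that case the vector $z$ with $x-u$ in block $r$ and zeros elsewhere lies in $K$, and $\Lambda z=0$. Hence $-z\in K$. This means that some $d$ lies in $K_k$ for all $k\ne r$ and has the form
$$d=(x-u)+t(x'-u),\qquad t\ge0,\quad h^r(x')\le h^r(u).$$
By (3.1), $h^r<h^r(u)$ at the point $(x+tx')/(1+t)=u+d/(1+t)$. By (3.1) again, the same holds at $u+\varepsilon d$ for all small $\varepsilon>0$. For small $\varepsilon$ these points are feasible and increase no objective, contrary to efficiency.

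(Sufficiency) Suppose $x\in F$, $f(x)\le f(u)$ and $f^r(x)<f^r(u)$. Then $A_i(x-u)\preceq0$ for every $i$. Also $B_j(x-u)\preceq0$ for every $j$, since either $B_j=0$ or $g^j(x)\le0\le g^j(u)$. These vectors have sum zero, so they all vanish.

Now $A_r\ne0$; let $c^T$ be its first nonzero row. For small $\varepsilon>0$ we have $f^r(x+\varepsilon c)<f^r(u)$. Yet the first nonzero entry of $A_r(x+\varepsilon c-u)=\varepsilon A_rc$ is positive. This contradicts $A_r\in N(f^r,u)$. ∎

REMARKS. (i) The condition in [6] differs from (2.1) in two ways. It requires every $\lambda_i>0$, and it intersects $D^=_{P^=}(u)$ with the cones of constancy of the objectives in a set $Q^=(u)$. Here $i\in Q^=(u)$ if, for some $r\ne i$, the function $f^i$ equals $f^i(u)$ throughout
$$F^r(u)=\{x:f^k(x)\le f^k(u),\ k\ne r\}.$$

(ii) That condition is not necessary. Minimise $(x_1,x_2)$ subject to $x_1^2+x_2^2-1\le0$, and take the efficient point $u=(-1,0)$. Both $P^=$ and $Q^=(u)$ are empty. If the sets $F^r(u)$ are instead read as subsets of $F$, then $Q^=(u)=\{1\}$.

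On either reading, every vector in the polar cone has second coordinate zero, which forces $\lambda_2=0$. So Theorems 3.4 and 3.5 of [6] fail, and with them the strong duality Theorems 4.2 and 4.4 of that paper. The same argument applies after any small tilt.

## 4. Duality

For convex (MP), Theorem 3.2 suggests a dual of Wolfe type:

$$\begin{aligned}&\text{maximise } f(u)+\big(y^Tg(u)\big)e\\&\text{subject to (2.1)},\quad\lambda\in\Delta,\quad y\ge0,\\&\qquad y_jg^j(u)=0\text{ for all }j\in P\text{ if some }\lambda_i=0.\end{aligned}\tag{D1}$$

It also suggests a dual of the type introduced by Mond and Weir [15]:

$$\begin{aligned}&\text{maximise } f(u)\\&\text{subject to (2.1)},\quad\lambda\in\Delta,\quad y\ge0,\quad y_jg^j(u)\ge0,\ j\in P.\end{aligned}\tag{D2}$$

By Lemma 2.1, (2.1) is a closed condition on $(u,\lambda,y)$. Both duals are therefore finite.

**THEOREM 4.1 (Weak Duality).** *Let (MP) be convex and untied, and let $x\in F$. Then $f(x)$ does not dominate the objective value of any feasible point of (D1) or (D2).*

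PROOF. Let $(u,\lambda,y)$ be feasible for (D2), and suppose $f(x)$ dominates $f(u)$. By Lemma 2.1,
$$L(u)\le L(x)\le\lambda^Tf(x)\le\lambda^Tf(u)\le L(u).$$
Hence $y_jg^j(u)=0$ for every $j$. Put $J=P^=\cup\{j:y_j>0\}$. Then $u\in F_J\subset F_{P^=}$, and for every $x'\in F_J$,
$$\lambda^Tf(x')\ge L(x')\ge L(u)=\lambda^Tf(u).$$
Since $x\in F_J$, Lemma 2.2 gives a tie on $F_J$ of at most $\kappa$ objectives, a contradiction.

Now let $(u,\lambda,y)$ be feasible for (D1), with value $v$. If some $\lambda_i=0$, the point is feasible for (D2) with the same value. Otherwise all weights are positive, and
$$\lambda^Tf(x)\ge L(x)\ge L(u)=\lambda^Tv$$
excludes domination. ∎

**THEOREM 4.2 (Strong Duality).** *Let (MP) be convex and untied, and let $x^*$ be efficient. There exist $\lambda$ and $y$ such that $(x^*,\lambda,y)$ is efficient for both (D1) and (D2), with objective value $f(x^*)$.*

PROOF. The multipliers of Theorem 3.2 give a feasible point of both duals with value $f(x^*)$. A better dual value would be dominated by $f(x^*)$, contrary to Theorem 4.1. ∎

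Together with Theorem 3.3, these give the main positive result.

**THEOREM 4.3.** *Let (MP) be convex. For almost every tilt, the programs (D1) and (D2), formed with the tilted objectives, are finite exact duals of the tilted problem. If $n\le3$ or $q\le4$, the same holds for almost every common tilt.*

For generalised convex programs consider

$$\text{maximise } f(u)\quad\text{subject to (3.2)}.\tag{D3}$$

**THEOREM 4.4 (Weak and Strong Duality).** *If (MP) is generalised convex, then (D3) is an exact dual.*

PROOF. The sufficiency proof of Theorem 3.4 does not use the feasibility of $u$, so it gives weak duality. The necessity part gives strong duality. ∎

REMARKS. (i) If $q=1$, then $\kappa=0$ and every program is untied. In this case (D1) is the dual of Mond and Zlobec [16], and no perturbation is needed.

(ii) In Theorem 4.3, one null set serves for all efficient points at once, including those which are not properly efficient. A tilt does not change the constraints, so it cannot create a Slater point.

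(iii) Weak duality fails for the Wolfe-type dual of [6, Theorem 4.1]. Minimise $(x^2,x)$ subject to $1-x\le0$. On either reading of $F^r$ we have $1\in Q^=(0)$, so the polar cone used in [6] is all of $\mathbb R$ at $u=0$. Thus $u=0$, $y=2$ is feasible for that dual. Its value $(2,2)$ is dominated by $f(1)=(1,1)$.

(iv) If the data are semialgebraic, so is the feasible set of (D3), by the Tarski–Seidenberg theorem. Then (D3) is finite. The next section shows that it cannot be finite in general.

## 5. Nonexistence of finite duals

**LEMMA 5.1.** *(MP) has a finite exact dual if and only if $E$ is $\sigma$-compact.*

PROOF. For an exact dual, $E=F\cap f^{-1}(\Phi(H))$. If the dual is finite, this is a countable union of closed sets, and hence is $\sigma$-compact. Conversely, if $E$ is $\sigma$-compact, the program of maximising $f$ on $E$ meets the definition. ∎

**THEOREM 5.2.** *There is an unconstrained convex program with two variables and three $C^\infty$ objectives which has no finite exact dual.*

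PROOF. Let $\theta(t)=\int_0^te^{-1/\tau}\,d\tau$ for $t>0$, and $\theta(t)=0$ otherwise. This function is smooth and convex, with $0\le\theta'\le1$. Put
$$\psi(x)=\sum_{k\ge1}\sum_{j=0}^k2^{-k-2}\,\theta\big(k^{-4}x_2-(x_1-j/k)^2\big).$$
The weights have sum $3/4$, and the arguments of $\theta$ are quadratics with uniformly bounded coefficients. So the series and all its derivatives converge locally uniformly. Each composite function in the sum becomes convex when $x_1^2$ is added, as its Hessian shows. Hence $x_1^2+\psi(x)$ is convex.

Minimise $f(x)=(x_1^2+\psi(x),-x_1,-x_2)$. For $s\in[0,1]$ we have $\psi(s,0)=0$. Thus $f(x)\le f(s,0)$ holds exactly when $x_1=s$, $x_2\ge0$ and $\psi(x)=0$. It follows that $(s,0)$ is efficient if and only if
$$\inf_{k\ge1,\ 0\le j\le k}k^2\,|s-j/k|=0.$$

The set $Z$ of such $s$ is a $G_\delta$ containing the rationals of $[0,1]$, so its complement in $[0,1]$ is meagre. By Liouville's inequality $Z$ contains no quadratic irrational, so it has empty interior. If $E$ were $\sigma$-compact, then $Z$ would be $\sigma$-compact and hence meagre too. This contradicts Baire's theorem. ∎

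**THEOREM 5.3.** *There is an unconstrained convex program with four variables and five objectives such that no common tilt of it has a finite exact dual.*

PROOF. The variables are $(t,z)\in\mathbb R\times\mathbb R^3$. For every common tilt, a closed part of the efficient set will be the graph of a function of $z$ with a dense set of discontinuities.

*Step 1: one discontinuity for each slope in $(0,1]$.* For a sequence $\epsilon=(\epsilon_k)_{k\ge1}$ in $\{0,1\}^3$, put
$$w(\epsilon)=9\sum_k(2/5)^k\epsilon_k,\qquad\omega(\epsilon)=\sum_k8^{-k}(\epsilon_{k1}+2\epsilon_{k2}+4\epsilon_{k3}).$$
Then $|w(\epsilon)|<11$. If $\epsilon$ and $\epsilon'$ first differ at index $k$, then
$$|\omega(\epsilon)-\omega(\epsilon')|\le8^{1-k},\qquad|w(\epsilon)-w(\epsilon')|\ge3(2/5)^k.$$
Since $4/25>1/8$, it follows that
$$|\omega(\epsilon)-\omega(\epsilon')|\le|w(\epsilon)-w(\epsilon')|^2.\tag{5.1}$$

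Define
$$h_0(t,z)=\sup_\epsilon\{t\,\omega(\epsilon)+2w(\epsilon)^Tz-|w(\epsilon)|^2\},\qquad G_0(s,z)=\max_{|t|\le1}\{st-h_0(t,z)\}.$$
The function $h_0$ is finite and jointly convex. Hence $G_0$ is convex and $1$-Lipschitz in $s$, and concave and $22$-Lipschitz in $z$. By (5.1), $h_0(t,w(\epsilon))=t\,\omega(\epsilon)+|w(\epsilon)|^2$ for $|t|\le1$. Therefore
$$G_0(s,w(\epsilon))=|s-\omega(\epsilon)|-|w(\epsilon)|^2.\tag{5.2}$$

Let $\ell_0(s,z)\in[-1,1]$ be the left derivative of $G_0$ in $s$. It is a supremum of difference quotients, so it is lower semicontinuous in $z$.

For $s\in(0,1]$, the nonterminating expansion of $s$ in base eight gives an $\epsilon$ with $\omega(\epsilon)=s$. Its truncations $\epsilon^m$ satisfy $\omega(\epsilon^m)<s$ and $w(\epsilon^m)\to w(\epsilon)$. By (5.2),
$$\ell_0(s,w(\epsilon^m))=1,\qquad\ell_0(s,w(\epsilon))=-1.$$
So $\ell_0(s,\cdot)$ has a point of discontinuity.

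*Step 2: dense discontinuities for every slope.* Enumerate $\mathbb Z\times\mathbb Q^3$ as $(s_k,z_k)$, $k\ge1$. Put $\rho_k=2^{-k}/(1+|s_k|+|z_k|)$ and
$$G(s,z)=\tfrac12s^2+\sum_k\rho_kG_0(s-s_k,z-z_k).$$
The series converges locally uniformly, and its sum is $1$-Lipschitz in $s$. The function $G$ is convex in $s$, and concave and $22$-Lipschitz in $z$. By dominated convergence, its left derivative in $s$ is
$$\ell(s,z)=s+\sum_k\rho_k\ell_0(s-s_k,z-z_k).$$

For fixed $s$ this is a uniformly convergent sum of lower semicontinuous functions of $z$. Wherever the sum is continuous, each term is also upper semicontinuous, being the sum minus a lower semicontinuous function. So the sum is discontinuous wherever any term is.

Take the indices $k$ with $s-s_k\in(0,1]$. For these, $z_k$ runs through $\mathbb Q^3$. Step 1 now shows that, for every real $s$, the discontinuities of $\ell(s,\cdot)$ are dense in $\mathbb R^3$.

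*Step 3: the program.* Let
$$h(t,z)=|z|^2+\sup_s\{st-G(s,z)\}.$$
This function is finite, because $G$ grows quadratically in $s$. It is jointly convex, because $G$ is concave in $z$. By conjugacy in the first variable,
$$\min_t\{h(t,z)-st\}=|z|^2-G(s,z).\tag{5.3}$$
The minimisers form the interval $\partial_sG(s,z)$, whose left end is $\ell(s,z)$.

Let $c_1,\dots,c_4$ be the vertices of a tetrahedron whose interior contains the closed ball of radius $24$ about the origin. The objectives are
$$f^i(t,z)=h(t,z)+c_i^Tz,\quad i=1,\dots,4,\qquad f^5(t,z)=f^4(t,z)+t.$$

Add an arbitrary linear function $-st+b^Tz$ to all five. Let $V$ be the closed unit ball with centre $-b/2$, and put
$$W=\{(t,z):z\in V,\ t\in\partial_sG(s,z)\}.$$
This set is closed, by (5.3) and continuity.

Let $(t,z)\in W$. The subgradients at $z$ of the convex function $m(z)=|z|^2+b^Tz-G(s,z)$ have norm at most $24$. Hence $-\sum_{i\le4}\lambda_ic_i\in\partial m(z)$ for some positive weights of sum one. By (5.3), $(t,z)$ minimises the corresponding weighted sum of the first four tilted objectives.

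Suppose $(t',z')$ is no worse than $(t,z)$ in these four objectives. Then it has the same values in all four. Subtraction gives $(c_i-c_4)^T(z'-z)=0$ for $i=1,2,3$, so $z'=z$, and then $t'\in\partial_sG(s,z)$. Conversely, each such $t'$ gives the same four values. The fifth objective now shows that $(t,z)$ is efficient exactly when $t=\ell(s,z)$.

Thus $E\cap W$ is the graph of $\ell(s,\cdot)$ over $V$. If $E$ were $\sigma$-compact, this graph would be a countable union of compact sets. By Baire's theorem, the projection of one of them would contain an open ball. A function with compact graph is continuous, so $\ell(s,\cdot)$ would be continuous on that ball, contrary to Step 2. Lemma 5.1 completes the proof. ∎

We can now state both thresholds.

**THEOREM 5.4.** *Fix $n,q\ge1$, and consider all feasible convex programs with $n$ variables and $q$ objectives.*

(a) *Each of them has a finite exact dual if and only if $n=1$ or $q\le2$.*

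(b) *The following are equivalent:*

1. *$n\le3$ or $q\le4$;*
2. *for each program, (D1) and (D2) are exact after almost every common tilt;*
3. *each program has at least one common tilt which has a finite exact dual.*

PROOF. The examples of Theorems 5.2 and 5.3 extend to larger $q$ by repeating an objective. They extend to larger $n$ by adding $|x''|^2$ to every objective, where $x''$ denotes the new variables. After any common tilt, the new efficient set is the product of the old one with a single point. This proves necessity in (a), and that 3 implies 1 in (b). Theorem 4.3 shows that 1 implies 2, and clearly 2 implies 3.

For sufficiency in (a), we show that $E$ is $\sigma$-compact. If $q=1$, it is closed.

Let $q=2$. The points of $F$ which minimise $\lambda^Tf$ on $F$ for some $\lambda\in\Delta$ form a closed set $S\supset E$. Let $M_i$ be the closed set of minimisers of $f^i$ on $F$. By Lemma 2.2, $S\setminus E\subset M_1\cup M_2$, so
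$$E=\big(S\setminus(M_1\cup M_2)\big)\cup(E\cap M_1)\cup(E\cap M_2).$$
The first set is $\sigma$-compact. Each $E\cap M_i$ is closed, being the set of minimisers of the other objective on $M_i$.

Finally let $n=1$, and let $u_1<u<u_2$ with $u_1,u_2\in E$. Suppose $f(x)$ dominates $f(u)$ for some $x\in F$, say with $x>u$. Since the difference quotients of each $f^i$ are nondecreasing, $f(u)$ then dominates $f(u_1)$, which is impossible. The case $x<u$ is symmetric. So $E$ is an interval, possibly empty. ∎

REMARK. The positive half of (a) is only an existence statement, obtained through Lemma 5.1. The positive half of (b) is realised by the explicit programs (D1) and (D2).
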